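# Square integrable functionals of kernel density estimates: a necessary and sufficient condition on the window

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the integral of $G(\eta_n)$, where $\eta_n$ is the standardized error of a kernel estimator of a density or of one of its derivatives. The density is positive and Hölder continuous on $[0,1]^d$, the kernel is sufficiently smooth with compact support, and the window satisfies $h\to0$, $nh^d\to\infty$. The estimator is centred at its mean or, for smooth densities and sub-optimal or optimal windows, at the true value. We prove asymptotic normality for every Borel function $G$ growing at most like $\exp(C|y|\ln|y|)$. We then give a necessary and sufficient condition on the window for asymptotic normality to hold, with suitable centring constants, for every $G$ that is square integrable under the limiting marginal law. The critical order of $nh^d$ is $\ln^3n/(\ln\ln n)^2$, or $\ln^2n/\ln\ln n$ when the cube of the differentiated kernel has integral zero, and we compute the critical constants. An application to the Kullback deviation is included.

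KEY WORDS: Non-linear functionals, kernel density estimation, Breuer–Major theorem, Poissonization, moderate deviations, Kullback–Leibler deviation.

## 1 Introduction

Limit theorems for global errors of kernel density estimators go back to Bickel & Rosenblatt [3], who treated the $L^2$ distance. Hall [8] obtained its asymptotic normality in dimension $d$ for windows with $h\to0$ and $nh^d\to\infty$, and Csörgő & Horváth [6] considered $L^p$ distances.

Later work relies mostly on Poissonization, as developed by Horváth [9] and Beirlant & Mason [1]. With it Giné, Mason & Zaitsev [7] handled the $L^1$ norm for an arbitrary density on the line when $nh^2\to\infty$. Lee, Song & Whang [14] treated one-sided $L^p$ functionals when $nh^{2d}\to\infty$, and Mason & Polonik [15] treated plug-in level sets. Each of these papers concerns a particular non-linearity, in several cases for more general densities than ours.

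The closest earlier result is Theorem 3 of Berzin, León & Ortega [2]. They consider, for $d=1$, the integral of a general function $G$ of the standardized estimator of the $m$-th derivative of the density. They prove its asymptotic normality when $|G(x)-G(y)|\le|P(x,y)||x-y|$ for a polynomial $P$. Their proof uses the strong approximation of the empirical process. The Lipschitz condition serves to carry this approximation through $G$, with a resulting error of order $\ln n/(h\sqrt n)$.

For stationary Gaussian fields with short memory no such condition is needed: the theorem of Breuer & Major [4] holds for every square integrable $G$. For fields driven by a Poisson process of fixed intensity there are analogues under regularity conditions on $G$ (Last, Peccati & Schulte [12], Kong & Wang [10]) and for excursion sets (Lachièze-Rey [11]). A kernel estimator is only asymptotically Gaussian, and one may ask for which windows it obeys the Breuer–Major theorem in full. We have not found this question treated in the literature.

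In this work we first extend the theorem of [2] to any dimension, to measurable functions, and to windows as small as $nh^d\to\infty$ allows. We then answer the question above by a necessary and sufficient condition.

Several of our tools are classical. We pass from a Poisson sample to a sample of fixed size by conditioning, after setting aside a small part of the space, an idea of Le Cam [13] that is also used in [1] and [7]. We approximate $G$ in $L^2$, as in [4], and we use Cramér's exponential change of measure. The main step is a two-sided estimate for the joint Laplace transform of the estimator at two nearby points (Lemma 3). It yields both the sufficiency and the necessity of our condition.

## 2 Description of the Results

Let $X_1,\dots,X_n$ be independent with density $s$ on $D=[0,1]^d$, and let $D_n=[h,1-h]^d$, where $h=h(n)$. The superscript $(m)$ denotes one fixed partial derivative of order $m\ge0$. Set

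$$\hat s_n^{(m)}(u)=\frac1{nh^{d+m}}\sum_{i=1}^n\varphi^{(m)}\Big(\frac{u-X_i}h\Big),\qquad\sigma_{n,m}^2(u)=\operatorname{Var}\hat s_n^{(m)}(u).$$

With $\bar s_n$ equal either to $E\hat s_n^{(m)}$ or to $s^{(m)}$, we study

$$T_n(G)=h^{-d/2}\int_{D_n}G(\eta_n(u))\,du,\qquad\eta_n(u)=\frac{\hat s_n^{(m)}(u)-\bar s_n(u)}{\sigma_{n,m}(u)}.\tag{1}$$

We put $T_n(G)=0$ if the integrand is not integrable. All the results assume the hypotheses H1–H3 of section 3.

**1.-** In section 5 we show that $T_n(G)-ET_n(G)$ is asymptotically normal for every Borel function such that, for some constant $M\ge1$,

$$|G(y)|\le M(2+|y|)^{M|y|}.\tag{2}$$

The only lower bound on the window is $nh^d\to\infty$. The constant $M$ in the exponent cannot be replaced by any function increasing to infinity.

**2.-** Section 6 contains the main theorem. Let $\mu$ be the limit law of $\eta_n$ at a uniformly chosen point; it is the standard Gaussian law when the bias is negligible. We characterize the windows for which $T_n(G)$, suitably centred, is asymptotically normal for all $G\in L^2(\mu)$. For any other window there is a positive, convex, entire $G\in L^2(\mu)$ for which no centring makes $T_n(G)$ tight. The theorem covers a scale of weighted spaces, some of them larger than $L^2(\mu)$.

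**3.-** In section 7 we make the condition explicit. For example, take $d=1$, $m=0$, $\bar s_n=s$, $\varphi$ even and non-negative, and $s''\not\equiv0$. Among sub-optimal windows, the range in which all square integrable functions are allowed has its endpoints at

$$nh\sim\frac{8(\int\varphi^3)^2}{9\|\varphi\|_2^6\min s}\,\frac{\ln^3n}{(\ln\ln n)^2}\qquad\text{and}\qquad nh^5\sim\frac5{8\|\beta\|_\infty^2}\,\frac{(\ln\ln n)^2}{\ln n},$$

where $\beta=s''\int z^2\varphi(z)dz/(2\|\varphi\|_2\sqrt s)$.

Informally, the first endpoint arises as follows. The process reaches levels $x$ close to $\sqrt{2\ln n}$, where its density exceeds the Gaussian one by a factor $\exp(cx^3/\sqrt{nh^d})$. An excursion to level $x$ has volume of order $(h/x)^d$, which reduces its contribution to the variance by a factor $x^{-d}$. The two factors balance at the critical window.

**4.-** In section 8 we obtain the asymptotic normality of the Kullback deviation with $nh^d\to\infty$ as the only lower bound on the window.

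## 3 Hypothesis and notation

We use the maximum norm on $\mathbb R^d$, and cubes have their sides parallel to the axes. Put

$$\lambda=nh^d,\qquad\ell=\ln(1/h^d).$$

**(H1)** The kernel $\varphi\in C^m(\mathbb R^d)$ vanishes outside $[-1,1]^d$ and has integral one. The function $K=\varphi^{(m)}/\|\varphi^{(m)}\|_2$ is Lipschitz. On some closed cube $U\subset[-1,1]^d$, $K$ is $C^1$ and one of its partial derivatives has no zero.

The conditions on $K$ hold automatically if $\varphi\in C^{m+1}(\mathbb R^d)$.

**(H2)** The density $s$ vanishes outside $D$. On $D$ it is positive and Hölder continuous of some order $\alpha\in(0,1]$. We write $s_*=\min_Ds$.

**(H3)** $h\to0$, $\lambda\to\infty$, and we are in one of the following cases.

- *Centred case:* $\bar s_n=E\hat s_n^{(m)}$. We then put $A_n=A=0$ and $\beta=0$.
- *Uncentred case:* $\bar s_n=s^{(m)}$, $s\in C^{m+2}(D)$, $\int z\varphi(z)dz=0$, and $A_n=\sqrt\lambda\,h^{m+2}\to A<\infty$. We then put
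$$\beta(u)=\frac{\sum_{i,j}\partial_i\partial_js^{(m)}(u)\int z_iz_j\varphi(z)dz}{2\|\varphi^{(m)}\|_2\sqrt{s(u)}}.$$

In the uncentred case the window is called sub-optimal if $A=0$ and optimal if $A>0$.

The letters $C,c$ denote positive constants that may change from line to line. Estimates are meant for large $n$ and are uniform in $u,v\in D_n$. We write $N$ for a standard Gaussian variable and $\phi$ for its density.

Let $K_u(x)=K((u-x)/h)$, which vanishes outside $W_u=u+[-h,h]^d$. Let $\omega_n^2(u)=h^{-d}\operatorname{Var}K_u(X_1)$ and $\Pi=\sum_i\delta_{X_i}$. Then $\sigma_{n,m}=\|\varphi^{(m)}\|_2\,\omega_n/(\sqrt\lambda h^m)$ and

$$\eta_n=\xi_n+b_n,\qquad\xi_n(u)=\frac{\int K_u\,d\Pi-n\int K_us}{\sqrt\lambda\,\omega_n(u)},\qquad b_n(u)=E\eta_n(u).\tag{3}$$

By H2 and the triangle inequality for standard deviations,

$$\omega_n^2(u)=s(u)+O(h^\alpha),\qquad|\omega_n(u)-\omega_n(v)|\le C|u-v|/h.\tag{4}$$

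In the uncentred case the bias is $\int\varphi(z)[s^{(m)}(u-hz)-s^{(m)}(u)]dz$. It is $O(h^2)$ and its gradient is $O(h)$. Taylor's formula and (4) give

$$b_n(u)=A_n(\beta(u)+o(1)),\qquad|b_n(u)-b_n(v)|\le C|u-v|/h,\tag{5}$$

which is trivially true in the centred case. Put $b=A\beta$ and let $B$ be a constant bounding $|b_n|$. Since $A_n\le\sqrt\lambda h^2$,

$$\text{if }\lambda\le\ell^4\text{ along a subsequence, then }b=0\text{ and }A_n\sqrt\ell\to0\text{ along it.}\tag{6}$$

Let $k_j=\int K^j$ and $\theta(r)=\int K(z)K(z+r)dz$. For $|r|\le2$,

$$c|r|^2\le1-\theta(r)\le C|r|^2,\qquad1+\theta(r)\ge c.\tag{7}$$

Indeed, $2(1-\theta(r))=\|K-K(\cdot+r)\|_2^2$, which gives the upper bound. For $r\ne0$ and $j=\lceil2/|r|\rceil$ we have $\sqrt2=\|K-K(\cdot+jr)\|_2\le j\|K-K(\cdot+r)\|_2$, which gives the lower bound. Finally, $\theta$ is continuous, and $\theta(r)=-1$ would mean $K(\cdot+r)=-K$. This is impossible for a non-zero function with compact support.

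Let $\mu$ be the probability measure with density $\int_D\phi(y-b(u))du$. For $\nu\in\mathbb R$ let $\mathcal H_\nu$ be the set of Borel functions with

$$\|G\|_\nu^2=\int G^2(y)(1+|y|)^{\nu-d}\mu(dy)<\infty.$$

Thus $\mathcal H_d=L^2(\mu)$. With $H_j$ the Hermite polynomials and $c_j(u)=E[G(N+b(u))H_j(N)]/j!$, define

$$\sigma^2(G)=k_1^2\Big[\int_Dc_1^2-\Big(\int_Dc_1\sqrt s\Big)^2\Big]+\sum_{j\ge2}j!\int_Dc_j^2(u)\,du\int_{\mathbb R^d}\theta^j(r)\,dr.\tag{8}$$

The first term is non-negative by the Cauchy–Schwarz inequality, and the others are non-negative because $\theta^j$ is positive definite. Each term is a continuous quadratic form on $\mathcal H_\nu$, since Cauchy–Schwarz also gives $\int_Dc_j^2\le C_{j,\nu}\|G\|_\nu^2$. As $k_1^2=\int\theta$ and $\int|\theta|^j\le4^d$, we have $\sigma(G)\le2^d\|G\|_d$.

Finally, let $q=3$ if $k_3\ne0$ and $q=4$ otherwise, so that $k_q\ne0$. Define

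$$\gamma_n(u)=\frac{k_q}{q!\,(\lambda s(u))^{q/2-1}},\qquad e_n(u,x)=\exp\big(xb_n(u)+\gamma_n(u)x^q\big),$$

$$L_n(x)=\int_{D_n}e_n(u,x)\,du,\qquad L(x)=\int_De^{xb(u)}du.$$

## 4 Preliminary Results

We say that $V_n$ is $AN(\sigma^2)$ if $V_n-EV_n\xrightarrow{\mathcal D}N(0,\sigma^2)$ and $\operatorname{Var}V_n\to\sigma^2$. We shall use the standard *approximation principle*: if $V_n^{(i)}$ is $AN(\sigma_i^2)$ for each $i$, $\sigma_i\to\sigma$, and $\lim_i\limsup_n\operatorname{Var}(V_n-V_n^{(i)})=0$, then $V_n$ is $AN(\sigma^2)$.

We also need two published results.

**Theorem [CS]** (Chen & Shao [5], Theorem 2.6). *Let $(Y_i)$ be a finite, centred, $k$-dependent field indexed by a subset of $\mathbb Z^d$, whose sum has variance one. The Kolmogorov distance between the sum and $N$ is at most $75(10k+1)^{2d}\sum E|Y_i|^3$.*

**Theorem [RB]** (Rogozin and Ball; see Rudelson & Vershynin [16]). *If $k$ independent real variables have densities bounded by $C_0$, their sum has a density bounded by $C_0\sqrt{2/k}$.*

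We write $\tilde P$ and $\tilde E$ when $\Pi$ is replaced by a Poisson process of intensity $ns$. The deterministic quantities in (3) are left unchanged. Let $\pi_a$ denote the Poisson probability function of mean $a$.

**Lemma 1** *Let $Y\ge0$ depend only on the restriction of $\Pi$ to a Borel set $S$ with $p=\int_Ss<1$. Then*

$$EY=\tilde E[Y\chi_n(\Pi(S))],\qquad\chi_n(k)=\frac{\pi_{n(1-p)}(n-k)}{\pi_n(n)}\le\frac C{\sqrt{1-p}}.$$

**Proof.** The sample is the Poisson process conditioned to have $n$ points, and $\Pi(D\setminus S)$ is independent of the restriction to $S$. This gives the identity. By Stirling's formula, $\max_k\pi_a(k)\le Ca^{-1/2}$ and $\pi_n(n)\ge cn^{-1/2}$. ■

A *cell* is the intersection of $D_n$ with a cube of the grid $h\mathbb Z^d$. For a cell $Q$ put $Q^+=\bigcup_{u\in Q}W_u$.

**Lemma 2** *For each cell $Q$ let $Y_Q$ depend only on the points in $Q^+$, and let $V=\sum_QY_Q$. Then*

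$$\operatorname{Var}V\le C\sum_Q\tilde EY_Q^2,\qquad E(V-EV)^4\le C\Big(\sum_Q\tilde EY_Q^2\Big)^2+C\sum_Q\tilde EY_Q^4.$$

*In particular, if $Y(u)$ is jointly measurable and depends only on the points in $W_u$, then*

$$\operatorname{Var}\Big(h^{-d/2}\int_{D_n}Y(u)du\Big)\le C\int_{D_n}\tilde EY^2(u)\,du.\tag{9}$$

**Proof.** Divide the cells into $J^d$ classes according to their index modulo a fixed integer $J\ge4$. Within a class the sets $Q^+$ are disjoint, and their union has volume at most $(3/J+3h)^d$. We choose $J$ so that this union has probability at most $1/2$.

By Lemma 1, the second and fourth moments of the sum of $Y_Q-\tilde EY_Q$ over a class are at most $C$ times the same moments under $\tilde P$. Under $\tilde P$ the terms are independent and centred. Expanding these moments and adding over the classes gives both bounds. Then (9) follows from the Cauchy–Schwarz inequality on each cell. ■

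Let $\psi(z)=e^z-1-z$. For $u,v\in D_n$ and real $t,a$, the exponential formula for Poisson processes reads

$$\ln\tilde Ee^{t\xi_n(u)+a\xi_n(v)}=n\int\psi(f)s,\qquad f=\frac1{\sqrt\lambda}\Big(\frac{tK_u}{\omega_n(u)}+\frac{aK_v}{\omega_n(v)}\Big).\tag{10}$$

Put $\kappa=(q-1)/(2q+2)$, which is $1/4$ for $q=3$ and $3/10$ for $q=4$. Call a sequence $R=R_n\ge1$ *moderate* if $R=O(\min(\sqrt\ell,\lambda^\kappa))$. In that case $\gamma_n(u)R^{q-1}=O(1)$, so

$$|\partial_x\ln e_n(u,x)|\le C\quad\text{and}\quad|(\ln L_n)'(x)|\le C\qquad\text{for }|x|\le R.\tag{11}$$

Note also that $L_n(0)\to1=L(0)$ and that $\ln L$ is Lipschitz on $\mathbb R$. The following functions will be used repeatedly:

$$g_x(z)=\exp(xz/2-x^2/4).$$

**Lemma 3** *Let $R$ be moderate and $|x|,|y|\le R$. Let $u$ and $v=u+hr$ belong to $D_n$, with $|r|\le2$. Then, with $\Delta=(x-y)^2+|r|^2(x+y)^2$,*

$$c\,e^{-C\Delta}\le\frac{\tilde E\big[g_x(\eta_n(u))\,g_y(\eta_n(v))\big]}{e_n\big(u,\frac{x+y}2\big)}\le Ce^{-c\Delta}.\tag{12}$$

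**Proof.** Use (10) with $t=x/2$ and $a=y/2$. The function $f$ is $O(R/\sqrt\lambda)=o(1)$ and vanishes outside $W_u\cup W_v\subset D$. Replace $s$ by $s(u)$, and both $\omega_n(u)$ and $\omega_n(v)$ by $\sqrt{s(u)}$. By H2 and (4), this changes $n\int\psi(f)s$ by $O(h^\alpha R^2)=o(1)$. Expanding $\psi$, and writing $K_*=K(\cdot+r)$, we get

$$n\int\psi(f)s=\sum_{j=2}^q\frac{\int(tK+aK_*)^j}{j!\,(\lambda s(u))^{j/2-1}}+O(1),$$

because $R^{q+1}\lambda^{-(q-1)/2}=O(1)$. The term $j=2$ equals $(t^2+a^2)/2+\theta(r)ta$.

For $0\le i\le j$, the polynomial $X^iY^{j-i}-\frac ijX^j-\frac{j-i}jY^j$ is divisible by $(X-Y)^2$. Since $\int K^j=\int K_*^j=k_j$ and $K$ is bounded, (7) gives $\int K^iK_*^{j-i}=k_j+O(|r|^2)$. Hence

$$\int(tK+aK_*)^j=k_j(t+a)^j+O\big(|r|^2(|t|+|a|)^j\big).$$

Now $|r|^2(x^2+y^2)\le2\Delta$, and $k_3=0$ when $q=4$. The terms with $j\ge3$ therefore add up to $\gamma_n(u)(t+a)^q+O(R/\sqrt\lambda)\Delta$. By (5),

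$$tb_n(u)+ab_n(v)=(t+a)b_n(u)+O(\sqrt\Delta).$$

Collecting terms, the logarithm of the quotient in (12) is

$$-\tfrac1{16}\big[(1+\theta(r))(x-y)^2+(1-\theta(r))(x+y)^2\big]+o(1)\Delta+O(1+\sqrt\Delta).$$

By (7) the bracket lies between $c\Delta$ and $C\Delta$. ■

The law of $\eta_n(u)$ has an atom, so we bound its density only on an event of high probability. Let $2\delta_0$ be the side of the cube $U$ in H1, and put

$$\Omega_u=\{\Pi(u-hU)\ge s_*\delta_0^d\lambda/2\}.$$

**Lemma 4** *a) $\tilde P(\Omega_u^c)\le e^{-c\lambda}$. Outside an event of $P$-probability at most $Ce^{\ell-c\lambda}$, all the events $\Omega_u$, $u\in D_n$, occur.*

*b) Let $|t|,|a|\le\sqrt\lambda$, and let $P^*$ have density proportional to $e^{t\eta_n(u)+a\eta_n(v)}$ with respect to $\tilde P$. For every Borel function $F\ge0$,*

$$E^*[F(\eta_n(u))\mathbf 1_{\Omega_u}]\le C\int_{\mathbb R}F(y)\,dy.$$

**Proof.** Each set $u-hU$ contains a cube of the grid $\delta_0h\mathbb Z^d$. There are $O(h^{-d})$ such cubes in $D$, and the mean number of points in each is at least $s_*\delta_0^d\lambda$. Chernoff's bound gives a).

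Under $P^*$ the process $\Pi$ is Poisson with intensity $ne^fs$, where $f$ is as in (10) and $|f|\le C$. Condition on the points outside $u-hU$ and on the number $k$ of points inside. Up to an additive constant, $\eta_n(u)$ is then

$$\frac1{\sqrt\lambda\,\omega_n(u)}\sum_{i=1}^kK(Z_i),$$

where the $Z_i$ are independent with a density on $U$ bounded by $C$. One partial derivative of $K$ is bounded away from zero on $U$. A change of variable in that coordinate shows that $K(Z_i)$ has a density bounded by $C$. By Theorem [RB], the conditional density of $\eta_n(u)$ is at most $C\sqrt{\lambda/k}$, which is bounded on $\Omega_u$. ■

## 5 Measurable Functionals

**Theorem 1** *a) Under H1–H3, for every Borel function $G$ satisfying (2),*

$$T_n(G)-ET_n(G)\xrightarrow{\mathcal D}N(0,\sigma^2(G))\qquad\text{and}\qquad\operatorname{Var}T_n(G)\to\sigma^2(G).$$

*b) Let $\varphi$, $s$ and the centring be as in H1–H3. Let $G(y)=(2+|y|)^{|y|M(|y|)}$, where $M(\cdot)\ge0$ is non-decreasing and unbounded. There is a window satisfying H3 for which $T_n(G)-ET_n(G)\to-\infty$ in probability.*

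**Remark.** For $d=1$ in the uncentred case, $T_n(G)-ET_n(G)$ is the variable $I_n^{(m)}$ of [2], so part a) contains Theorem 3 of that paper. The first term of (8) vanishes for $m\ge1$; for $m=0$ it appears in [2] after an integration by parts.

**Proof.** *Step 1: $G$ bounded and continuous.* Fix $0<\delta<1/2$, and let $T_n^\delta$ be defined as in (1) with $D^\delta=[\delta,1-\delta]^d$ in place of $D_n$. It depends only on the points in $S=D^{\delta/2}$, and $p=\int_Ss<1$. Put

$$V_n=T_n^\delta-\tilde ET_n^\delta,\qquad Z_n=(\Pi(S)-np)/\sqrt n.$$

We work first under $\tilde P$. For fixed $u\in D^\delta$ and $r$, the variables

$$\xi_n(u),\qquad\xi_n(u+hr),\qquad\zeta_n(u)=\big(\Pi(W_u)-\tilde E\Pi(W_u)\big)/\sqrt\lambda$$

are compensated Poisson integrals of functions of size $O(\lambda^{-1/2})$, over sets of intensity $O(\lambda)$. Expanding their characteristic function shows that they are jointly asymptotically Gaussian. The first two have limiting variance one. The limiting covariances of the first with the other two are $\theta(r)$ and $k_1\sqrt{s(u)}$.

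Independence over disjoint sets, dominated convergence and Mehler's formula now give

$$\tilde EV_n^2=\int_{D^\delta}\int_{|r|\le2,\ u+hr\in D^\delta}\widetilde{\operatorname{Cov}}\big(G(\eta_n(u)),G(\eta_n(u+hr))\big)dr\,du\ \to\ \tau_{11}=\sum_{j\ge1}j!\int_{D^\delta}c_j^2\int\theta^j,$$

$$\tilde EV_nZ_n=\int_{D^\delta}\tilde E[G(\eta_n(u))\zeta_n(u)]du\ \to\ \tau_{12}=k_1\int_{D^\delta}c_1\sqrt s.$$

Splitting along the grid $h\mathbb Z^d$ writes $(V_n,Z_n)$ as a sum of $O(h^{-d})$ centred, 2-dependent vectors whose fourth moments are $O(h^{2d})$. Hence $\tilde EV_n^4=O(1)$. Apply Theorem [CS] to the linear combinations with positive limiting variance; the other combinations tend to zero in $L^2$. It follows that $(V_n,Z_n)$ converges in law to a centred Gaussian vector $(V,Z)$ with variances $\tau_{11}$ and $p$ and covariance $\tau_{12}$.

By the local limit theorem for the Poisson law, $\chi_n(\Pi(S))-\chi(Z_n)\to0$ uniformly, where $\chi(z)=(1-p)^{-1/2}e^{-z^2/(2(1-p))}$. Lemma 1 then gives

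$$EF(V_n)\to E[F(V)\chi(Z)]$$

for every continuous $F$ of at most quadratic growth. The weight $\chi(Z)$ turns the law of $Z$ into $N(0,p(1-p))$, and does not affect the independent variable $V-\tau_{12}Z/p$. Thus $T_n^\delta$ is $AN(\tau_{11}-\tau_{12}^2)$ under $P$.

By (9), $\operatorname{Var}(T_n(G)-T_n^\delta)\le C\delta$. Letting $\delta\to0$, we conclude that $T_n(G)$ is $AN(\sigma^2(G))$.

*Step 2: proof of a).* By (10), $\ln\tilde Ee^{t\xi_n(u)}\le Ct^2e^{C|t|/\sqrt\lambda}$ for all $t$. Take $t=\pm5M\ln y$. Once $n$ is so large that $5MC/\sqrt\lambda\le1/2$, we have for all $y\ge1$

$$\tilde P(|\xi_n(u)|>y)\le2\exp\big(-5My\ln y+C\sqrt y\ln^2y\big).\tag{13}$$

Consequently $\tilde EG^4(\eta_n(u))\le C$, and each moment of $\eta_n(u)$ under $\tilde P$ is bounded.

Let $G_k=G\mathbf 1_{[-k,k]}$, and let $F$ be continuous with compact support. By the Cauchy–Schwarz inequality, $\tilde E(G-G_k)^2(\eta_n(u))\le C/k$. By Lemma 4 with $t=a=0$,

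$$\tilde E(G_k-F)^2(\eta_n(u))\le C\int(G_k-F)^2dy+e^{-c\lambda}\sup|G_k-F|^2.$$

Choose $F=F_k$ with $\int(G_k-F_k)^2dy\le1/k$. Then (9) gives $\limsup_n\operatorname{Var}T_n(G-F_k)\le C/k$. Also $F_k\to G$ in $L^2(\mu)$, so $\sigma(F_k)\to\sigma(G)$. Step 1 and the approximation principle prove a).

*Step 3: proof of b).* Fix an integer $j\ge1$ and take for the moment $h=(j/n)^{1/d}$. The estimates (4) and (5) remain valid. We have $|\eta_n(u)|\le C_j(1+\Pi(W_u))$, and a union bound over the cells gives $P(\sup_u\Pi(W_u)\ge k)\le C_jn\,C_j^k/k!$. Hence $\sup|\eta_n|\le\sqrt n/2$ with probability tending to one.

Let $U'$ be a cube on which $K$ has constant sign and $|K|\ge c$. If the first $\lceil C_j\sqrt n\rceil$ observations fall in $u-hU'$ and all the others fall outside $W_u$, then $|\eta_n(u)|\ge\sqrt n$, provided $C_j$ is large enough. This event has probability at least $\exp(-C_j'\sqrt n\ln n)$. Since

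$$G(\sqrt n/2)\le G(\sqrt n)^{1/2}\qquad\text{and}\qquad\ln G(\sqrt n)\ge\tfrac12M(\sqrt n)\sqrt n\ln n,$$

we get $EG(\eta_n(u))\ge G(\sqrt n/2)+1$ for large $n$. So there is $n_j$ such that $P(T_n(G)-ET_n(G)\le-j)\ge1-1/j$ for $n\ge n_j$.

Take the $n_j$ increasing, with $n_j\ge e^j$. The window defined by $\lambda=j$ for $n_j\le n<n_{j+1}$ satisfies H3 and has the required property. ■

## 6 Square Integrable Functionals

**Theorem 2** *Assume H1–H3 and let $\nu\in\mathbb R$. The following statements are equivalent.*

*a) The window satisfies*

$$\limsup_{n\to\infty}\ \sup_{|x|\le\sqrt{2\ell}}\ \frac{L_n(x)}{(1+|x|)^\nu L(x)}<\infty.\tag{$C_\nu$}$$

*b) For every $G\in\mathcal H_\nu$, $\sigma^2(G)$ is finite and there are constants $a_n$ such that*

$$T_n(G)-a_n\xrightarrow{\mathcal D}N(0,\sigma^2(G)).$$

*c) For every $G\in\mathcal H_\nu$ that is positive, convex and the restriction of an entire function, there are constants $a_n$ such that $T_n(G)-a_n$ is tight.*

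*In particular, $(C_d)$ is necessary and sufficient for b) to hold on the whole of $L^2(\mu)$.*

**Remark 1.** For fixed $x$, $L_n(x)\to L(x)$. Hence $(C_\nu)$ never holds when $\nu<0$. Section 7 gives windows satisfying $(C_0)$, so $\mathcal H_0$ is the largest space of the scale on which b) can hold.

**Remark 2.** In b) one can take for $a_n$ a median of $T_n(G)$, or the truncated mean defined in the proof. The mean itself cannot be used in general. Take $G(y)=e^{y^2/5}$. With probability at least $(ch^d)^n$ the whole sample falls in $u-hU'$, and then $\eta_n^2(u)\ge cn/h^d$. Thus $ET_n(G)\ge e^{cn/h^d}$, while Step 2 below shows that $T_n(G)\le e^{C\ell}$ with probability tending to one.

**Proof.** Clearly b) implies c). Denote the quotient in $(C_\nu)$ by $\rho_n(x)$.

### 6.1 Proof that a) implies b)

*Step 1: size of the window.* We claim that

$$\ell^{q/2}\lambda^{1-q/2}\le C\ln\ell.\tag{14}$$

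This is clear for those $n$ with $\lambda>\ell^4$. If infinitely many $n$ remain, (5) and (6) show that $L=1$ and that $\sqrt\ell\sup|b_n|\to0$ along them. For these $n$ take $x=\pm\sqrt{2\ell}$ with $k_qx^q>0$. Then $L_n(x)\ge c\exp(c\,\ell^{q/2}\lambda^{1-q/2})$, and $(C_\nu)$ gives (14).

It follows from (14) that $\sqrt\ell=o(\lambda^\kappa)$ and $\ell=o(\lambda)$. Put

$$R=\sqrt{2\ell}+B+2.$$

Then $R+1$ is moderate. By (11), the bound $\rho_n(x)\le C$ extends to $|x|\le R+1$.

*Step 2: $P(\sup_{D_n}|\eta_n|>R)\to0$.* Lemma 3 with $v=u$ and $y=x$, together with (14), gives $\tilde Ee^{x\xi_n(u)}\le\ell^Ce^{x^2/2}$ for $|x|\le R$. By Markov's inequality and Lemma 1,

$$P\big(|\xi_n(u)|>\sqrt{2\ell}+1\big)\le\ell^Ch^de^{-\sqrt{2\ell}}.$$

For $j\ge0$ choose a $2^{-j}h$-net $\mathcal N_j$ of $D_n$ with at most $C2^{jd}h^{-d}$ points. Let $j_0$ be the first integer with $2^{j_0}\ge\ell^2$. A union bound shows that $\max_{\mathcal N_{j_0}}|\xi_n|\le\sqrt{2\ell}+1$ with probability tending to one.

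If $|u-v|\le2^{-j}h$, the function $f$ in (10) with $t=-a=\pm2^j$ is $O(\lambda^{-1/2})$, by H1 and (4). Using Lemma 1 again,

$$E\exp\big(2^j|\xi_n(u)-\xi_n(v)|\big)\le C.$$

Link each point of $\mathcal N_{j+1}$ to a nearest point of $\mathcal N_j$. By Jensen's inequality, the largest absolute increment of $\xi_n$ along these links has mean at most $C2^{-j}(\ell+j)$. The sum of these means over $j\ge j_0$ tends to zero. As $\xi_n$ is continuous, $\sup_{D_n}|\xi_n|\le\sqrt{2\ell}+2$ with probability tending to one.

*Step 3: the variance bound.* Define

$$T_n^\circ(G)=h^{-d/2}\int_{D_n}G(\eta_n(u))\,\mathbf 1_{\{|\eta_n(u)|\le R\}}\mathbf 1_{\Omega_u}\,du.$$

Let $Y_Q$ be the same expression with $Q$ in place of $D_n$ and $|G|$ in place of $G$. We prove that

$$\sum_Q\tilde EY_Q^2\le C\|G\|_\nu^2,\qquad\text{and hence}\qquad\operatorname{Var}T_n^\circ(G)\le C\|G\|_\nu^2,\tag{15}$$

with $C$ independent of $G$. The second inequality follows from the first by Lemma 2. The first also shows, by Lemma 1, that the integral defining $T_n^\circ(G)$ exists almost surely.

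For integers $|j|\le R+1$ put

$$G_j=|G|\mathbf 1_{[j,j+1)\cap[-R,R]},\qquad w_j^2=\int G_j^2(y)\phi(y)dy.$$

On $[j,j+1)$ we have $g_j^{-2}(y)=e^{-y^2/2+(y-j)^2/2}\le C\phi(y)$, so $\int(G_j/g_j)^2dy\le Cw_j^2$.

Fix $i,j$ and $v=u+hr$ with $|r|\le1$. Let $P^*$ have density proportional to $g_i(\eta_n(u))g_j(\eta_n(v))$ with respect to $\tilde P$. Then

$$\tilde E\big[G_i(\eta_n(u))G_j(\eta_n(v))\mathbf 1_{\Omega_u\cap\Omega_v}\big]=\tilde E\big[g_i(\eta_n(u))g_j(\eta_n(v))\big]\;E^*\Big[\frac{G_i}{g_i}(\eta_n(u))\mathbf 1_{\Omega_u}\,\frac{G_j}{g_j}(\eta_n(v))\mathbf 1_{\Omega_v}\Big].$$

By the Cauchy–Schwarz inequality and Lemma 4 b), the second factor is at most $Cw_iw_j$. By Lemma 3, the first is at most

$$Ce_n\big(u,\tfrac{i+j}2\big)\exp\big(-c(i-j)^2-c|r|^2(i+j)^2\big).$$

Integrating over $|r|\le1$ and $u\in D_n$, we obtain

$$\sum_Q\tilde EY_Q^2\le C\sum_{i,j}\frac{L_n\big(\frac{i+j}2\big)}{(1+|i+j|)^d}\,e^{-c(i-j)^2}w_iw_j.$$

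Put $\Lambda(x)=(1+|x|)^{\nu-d}L(x)$. By Step 1 the fraction is at most $C\Lambda(\frac{i+j}2)$. Since $\ln\Lambda$ is Lipschitz, this is at most $Ce^{C|i-j|}\sqrt{\Lambda(i)\Lambda(j)}$. As $\sum_{k\in\mathbb Z}e^{C|k|-ck^2}<\infty$, the double sum is bounded by $C\sum_j\Lambda(j)w_j^2$.

The density of $\mu$ is $\phi(y)\int_De^{yb-b^2/2}du\ge c\,\phi(y)L(y)$. Hence $\sum_j\Lambda(j)w_j^2\le C\|G\|_\nu^2$, which proves (15).

*Step 4: conclusion.* Let $F$ be bounded and continuous. By (9), Chebyshev's inequality and Lemma 4 a),

$$\operatorname{Var}\big(T_n(F)-T_n^\circ(F)\big)\le C\sup|F|^2\,(R^{-2}+e^{-c\lambda})\to0.$$

By Theorem 1, $T_n^\circ(F)$ is $AN(\sigma^2(F))$, and (15) gives $\sigma(F)\le C\|F\|_\nu$.

Such functions are dense in $\mathcal H_\nu$, and the partial sums of (8) are continuous on $\mathcal H_\nu$. Therefore $\sigma(G)\le C\|G\|_\nu$ for all $G\in\mathcal H_\nu$, and $\sigma$ is a continuous seminorm. By (15) and the approximation principle, $T_n^\circ(G)$ is $AN(\sigma^2(G))$.

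Finally, by Step 2, Lemma 4 a) and $\ell=o(\lambda)$, we have $T_n(G)=T_n^\circ(G)$ with probability tending to one. So b) holds with $a_n=ET_n^\circ(G)$.

### 6.2 Proof that c) implies a)

Suppose that $(C_\nu)$ fails. We first find exponential functions whose fluctuations are large compared with their norms, and then add them up.

*Step 1: choice of a level.* There are a subsequence and numbers $x_n$ such that

$$|x_n|\le\lambda^\kappa,\qquad|x_n|\to\infty,\qquad\sqrt{2\ell}-|x_n|\to\infty,\qquad\rho_n(x_n)\to\infty.\tag{16}$$

We first find, along a subsequence, $x_n'$ with $|x_n'|\le\min(\lambda^\kappa,\sqrt{2\ell})$ and $\rho_n(x_n')\to\infty$. If $\lambda^\kappa\ge\sqrt{2\ell}$ for all large $n$, this is the failure of $(C_\nu)$. Otherwise, take a subsequence on which $\lambda^\kappa<\sqrt{2\ell}$, so that (6) applies. For $x_n'=\pm\lambda^\kappa$ with $k_q(x_n')^q>0$ we get

$$\rho_n(x_n')\ge c\,\lambda^{-\kappa|\nu|}\exp\big(c\lambda^{1/(q+1)}\big)\to\infty.$$

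By (11), $\ln\rho_n$ is uniformly Lipschitz between $0$ and $x_n'$. In particular $|x_n'|\to\infty$. Moving $x_n'$ towards the origin by an amount that tends to infinity slowly enough gives (16).

From now on $n$ runs through this subsequence. We write $x=x_n$ and

$$\Sigma^2=|x|^{-d}L_n(x).$$

The sequence $|x|+1$ is moderate, and $\Sigma^2\ge e^{-C|x|}$ by (11).

*Step 2: a lower bound for the variance.* We show that

$$\operatorname{Var}T_n(g_x)\ge c\,\Sigma^2.\tag{17}$$

Take any $u,v\in D_n$ and $|t|,|a|\le|x|$. With $f$ as in (10), the number $z=\int(e^f-1)s$ is $O(h^d|x|/\sqrt\lambda)$. Hence

$$\frac{Ee^{t\eta_n(u)+a\eta_n(v)}}{\tilde Ee^{t\eta_n(u)+a\eta_n(v)}}=(1+z)^ne^{-nz}=1+O(h^dx^2),$$

and $h^dx^2\to0$. Since $g_x=e^{-x^2/8}g_{x/2}^2$, Lemma 3 and (11) give

$$\bar g:=\sup_u\tilde Eg_x(\eta_n(u))\le e^{-x^2/8+C|x|}.$$

Consider the covariance of $g_x(\eta_n(u))$ and $g_x(\eta_n(v))$ under $P$. If $|u-v|>2h$, these variables are independent under $\tilde P$, so the covariance is at least $-Ch^dx^2\bar g^2$. If $|u-v|\le2h$, it is at least

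$$\tfrac12\tilde E\big[g_x(\eta_n(u))g_x(\eta_n(v))\big]-2\bar g^2.$$

The expectation is positive, and by Lemma 3 it is at least $c\,e_n(u,x)$ when $|u-v|\le h/|x|$. For each $u\in D_n$, the points $v\in D_n$ with this property fill a volume of at least $(h/|x|)^d$. Integrating,

$$\operatorname{Var}T_n(g_x)\ge c\,\Sigma^2-Cx^2\bar g^2.$$

Since $x^2\bar g^2=o(\Sigma^2)$, this proves (17).

*Step 3: the variance is not due to rare events.* Put $Y_Q(x)=h^{-d/2}\int_Qg_x(\eta_n(u))du$, $\varepsilon=1/|x|$ and $x^+=(1+\varepsilon)x$. Integrating the upper bound of Lemma 3, and using (11) to compare $L_n(x^+)$ with $L_n(x)$, we get

$$\sum_Q\tilde EY_Q^2(x)\le C\Sigma^2,\qquad\sum_Q\tilde EY_Q^2(x^+)\le C\Sigma^2.$$

We have $g_x^{1+\varepsilon}=e^{(|x|+1)/4}g_{x^+}$, and a cell has volume at most $h^d$. Hölder's inequality therefore gives

$$Y_Q(x)^{1+\varepsilon}\le h^{d\varepsilon/2}e^{(|x|+1)/4}\,Y_Q(x^+).$$

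Also $\Sigma^{-2\varepsilon}\le C$. Consequently

$$\sum_Q\tilde E\big[Y_Q^2(x)\mathbf 1_{\{Y_Q(x)>\Sigma\}}\big]\le\Sigma^{-2\varepsilon}\sum_Q\tilde EY_Q(x)^{2+2\varepsilon}\le C\exp\Big(\frac{|x|}2-\frac\ell{|x|}\Big)\Sigma^2=o(\Sigma^2),\tag{18}$$

because $\ell/|x|-|x|/2\ge\sqrt{2\ell}-|x|\to\infty$.

Write $T_n(g_x)=T'+T''$, where $T'=\sum_QY_Q(x)\mathbf 1_{\{Y_Q(x)\le\Sigma\}}$. By Lemma 2 and (18),

$$\operatorname{Var}T''=o(\Sigma^2),\qquad E(T'-ET')^4\le C\Sigma^4.$$

By (17), $\operatorname{Var}T'\ge c\Sigma^2$.

Let a bar over a statistic denote the difference of its values on two independent samples. The Paley–Zygmund inequality for $(\bar T')^2$ and Chebyshev's inequality for $\bar T''$ give a constant $\delta_1>0$ such that, for large $n$,

$$P\big(|\bar T_n(g_x)|\ge\delta_1\Sigma\big)\ge\delta_1.\tag{19}$$

*Step 4: construction of $G$.* We use the classical gliding hump argument. Since

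$$\|g_x\|_\nu^2=\int_De^{xb(u)}E(1+|N+x+b(u)|)^{\nu-d}du\le C|x|^{\nu-d}L(x),$$

the functions $F_n=g_{x_n}/\sqrt{|x_n|^{\nu-d}L(x_n)}$ are bounded in $\mathcal H_\nu$. They tend to zero uniformly on compact subsets of $\mathbb C$, because the denominator is at least $e^{-C|x_n|}$. By (19) and $\rho_n(x_n)\to\infty$, for every fixed $t$ we have $P(|\bar T_n(F_n)|\ge t)\ge\delta_1$ for large $n$.

Suppose $n_1<\dots<n_{j-1}$ have been chosen. The function $\sum_{i<j}2^{-i}F_{n_i}$ satisfies (2). By Theorem 1 there is $t_j$ such that, for all large $n$,

$$P\Big(\Big|\bar T_n\Big(\sum_{i<j}2^{-i}F_{n_i}\Big)\Big|>t_j\Big)\le\delta_1/2.$$

Choose $n_j>n_{j-1}$ so large that this inequality holds at $n=n_j$, and that:

- $P\big(|\bar T_{n_j}(2^{-j}F_{n_j})|\ge t_j+j+1\big)\ge\delta_1$;
- $|F_{n_j}|\le1$ on the complex disc of radius $j$;
- for each $i<j$, $F_{n_j}\le h(n_i)^{d/2}$ on the bounded set of possible values of $\eta_{n_i}$.

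Then $G=\sum_j2^{-j}F_{n_j}$ is entire, is positive and convex on $\mathbb R$, and belongs to $\mathcal H_\nu$. The terms of index greater than $j$ contribute between $0$ and $1$ to $T_{n_j}(G)$. Hence

$$P\big(|\bar T_{n_j}(G)|\ge j\big)\ge\delta_1/2\qquad\text{for all }j.$$

If $T_n(G)-a_n$ were tight, $\bar T_n(G)$ would be tight too. So c) fails. ■

## 7 Critical Windows

For $\nu>0$ define $h_n^-$ by

$$n(h_n^-)^d=\begin{cases}\dfrac{8k_3^2}{9\nu^2s_*}\,\dfrac{\ln^3n}{(\ln\ln n)^2}&\text{if }k_3\ne0,\\[3mm]\dfrac{k_4}{3\nu s_*}\,\dfrac{\ln^2n}{\ln\ln n}&\text{if }k_3=0,\end{cases}$$

and, when $\beta\not\equiv0$, define $h_n^+$ by

$$n(h_n^+)^{d+2m+4}=\frac{\nu^2(d+2m+4)}{8d\,\|\beta\|_\infty^2}\,\frac{(\ln\ln n)^2}{\ln n}.$$

In the centred case put $h_n^+=\infty$. Note that $k_3>0$ if $m=0$ and $\varphi\ge0$, while $k_3=0$ if $\varphi$ is even and $m$ is odd. The space $L^2(\mu)$ corresponds to $\nu=d$.

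**Corollary 1** *Assume H1–H3. In a) and b), suppose that we are in the centred case, or in the uncentred case with $A=0$ and $\beta\not\equiv0$.*

*a) Let $\nu>0$. Condition $(C_\nu)$ holds if $\liminf h/h_n^->1$ and $\limsup h/h_n^+<1$. It fails if $\liminf h/h_n^-<1$ or $\limsup h/h_n^+>1$.*

*b) If $k_3\ne0$, $(C_0)$ holds if and only if $\ln^3n=O(nh^d)$ and $A_n^2\ln n=O(1)$. If $k_3=0$, the same is true with $\ln^2n$ in place of $\ln^3n$.*

*c) In the uncentred case, if $s\in C^{m+3}(D)$ and $h$ is a constant multiple of $n^{-1/(d+2m+4)}$, then $(C_\nu)$ holds for all $\nu\ge0$.*

**Proof.** In a) and b) we have $L=1$. Put $X=\sqrt{2\ell}$ and $\Gamma_n=\Gamma_n'+\Gamma_n''$, where

$$\Gamma_n'=\frac{|k_q|X^q}{q!\,(\lambda s_*)^{q/2-1}},\qquad\Gamma_n''=A_n\|\beta\|_\infty X.$$

Considering separately $\lambda>\ell^4$ and $\lambda\le\ell^4$, we see that $\min(\Gamma_n',\Gamma_n'')\to0$. By (5), for $|x|\le X$ and each $\varepsilon>0$,

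$$\ln L_n(x)\le(1+o(1))\,\Gamma_n\frac{|x|}X,\qquad\max_\pm\ln L_n(\pm X)\ge(1-\varepsilon)\Gamma_n-C_\varepsilon.$$

For the second inequality, restrict the integral to a fixed cube interior to $D$. If $\Gamma_n'\ge\Gamma_n''$, use a cube on which $s$ is close to $s_*$. Otherwise use one on which $\beta$ or $-\beta$ is close to $\|\beta\|_\infty$.

Thus $(C_0)$ holds exactly when $\Gamma_n=O(1)$. This is b), since $\ln n=\ell+\ln\lambda$, and $\ln\lambda=O(\ell)$ in the uncentred case.

Now let $\nu>0$. By concavity, $(|x|/X)\ln(1+X)\le\ln(1+|x|)$, and $\ln(1+X)\sim\frac12\ln\ell$. So $(C_\nu)$ holds if $\limsup\Gamma_n/\ln\ell<\nu/2$, and fails if $\limsup\Gamma_n/\ln\ell>\nu/2$.

For small $h$, the quotient $\Gamma_n'/\ln\ell$ is a decreasing function of $h$ and $\Gamma_n''/\ln\ell$ is an increasing one. For fixed $t>0$, substitution gives

$$\frac{\Gamma_n'}{\ln\ell}\to\frac\nu2\,t^{-d(q/2-1)}\ \text{ at }h=th_n^-,\qquad\frac{\Gamma_n''}{\ln\ell}\to\frac\nu2\,t^{(d+2m+4)/2}\ \text{ at }h=th_n^+,$$

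the second in the uncentred case. Together with $\min(\Gamma_n',\Gamma_n'')\to0$, this proves a).

In c), Taylor's formula and (4) with $\alpha=1$ give $b_n-b=O(h)$, and $\Gamma_n'\to0$. Hence $L_n(x)\le(1+o(1))L(x)$ uniformly for $|x|\le X$. ■

## 8 Kullback Deviation

Let $m=0$ and $\varphi\ge0$, and put

$$\mathcal K_n=\int_{D_n}\Big[\hat s_n(u)\ln\frac{\hat s_n(u)}{s(u)}-\big(\hat s_n(u)-s(u)\big)\Big]du,$$

with $0\ln0=0$.

**Theorem 3** *Under H1–H3 in the uncentred case, with $m=0$ and $\varphi\ge0$,*

$$nh^{d/2}(\mathcal K_n-E\mathcal K_n)\xrightarrow{\mathcal D}N\Big(0,\ \frac{\|\varphi\|_2^4}2\int\theta^2+\|\varphi\|_2^2\Big[\int_Db^2-\Big(\int_Db\sqrt s\Big)^2\Big]\Big).$$

*If also $d\le3$ and $nh^{3d/2}\to\infty$, then $E\mathcal K_n$ may be replaced by $\frac12\int_{D_n}E(\hat s_n-s)^2/s$.*

**Remark.** The second centring is that of Theorem 4 in [2], where $d=1$ and $nh^{2+a}\to\infty$ for some $a>0$. That condition can therefore be weakened to $nh^{3/2}\to\infty$.

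**Proof.** Let $\Psi(z)=(1+z)\ln(1+z)-z$ and

$$z_n=\frac{\hat s_n-s}s=\frac{\|\varphi\|_2\,\omega_n\eta_n}{\sqrt\lambda\,s}\ge-1.$$

Then $nh^{d/2}\mathcal K_n=h^{-d/2}\int_{D_n}\lambda s\Psi(z_n)$. On $[-1,\infty)$ we have $|\Psi(z)-z^2/2|\le C|z|^3$. So, by (4),

$$\big|\lambda s\Psi(z_n)-\tfrac12\|\varphi\|_2^2\eta_n^2\big|\le C\big(h^\alpha\eta_n^2+\lambda^{-1/2}|\eta_n|^3\big).$$

By (9) and (13), the variance of $nh^{d/2}\mathcal K_n-T_n(G)$ tends to zero, where $G(y)=\|\varphi\|_2^2y^2/2$. For this function $c_1=\|\varphi\|_2^2b$, $c_2=\|\varphi\|_2^2/2$ and $c_j=0$ for $j\ge3$, while $k_1=1/\|\varphi\|_2$. Theorem 1 gives the first assertion.

For the second, use $|\Psi(z)-z^2/2+z^3/6|\le Cz^4$ on $[-1,\infty)$. Since $\xi_n(u)$ is a sum of independent centred variables, $E\eta_n^3=O(\lambda^{-1/2}+A_n)$ and $E\eta_n^4=O(1)$. After multiplication by $nh^{d/2}$, the two centrings therefore differ by $O\big(h^{-d/2}(\lambda^{-1}+h^2)\big)$, which tends to zero. ■
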